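\documentclass[11pt,a4paper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\fh}{\widehat{f}}
\newcommand{\jh}{\widehat{\jmath}}
\newcommand{\gam}{\gamma}
\newcommand{\eps}{\varepsilon}

\title{Marginally stable fullRSB jamming points with $a+b\neq1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Parisi and Zamponi recently proved that the exponents $a,b,c$ of the full
replica-symmetry-breaking (fullRSB) solution of hard spheres at jamming obey
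$a+b=1$. This identity turns marginal stability in phase space into Wyart's
relation between gaps and forces. We show that it does not extend to all
marginally stable jamming points, even among those governed by the same two
scaling equations. We study the fullRSB variational problem at jamming for
Gaussian constraints on a sphere, with a covariance $\xi(q)$ whose second
derivative diverges regularly as $(1-q)^{H-1}$. Suppose that $0<H\le1/2$, or
that $1/2<H<1$ and the margin is large enough. We prove that minimizers
exist, and that every minimizer is hypostatic, has a vanishing replicon for
all $q$ close to $1$, and converges to the scaling solution with
$c=(1-H)/(1+H)$. No scaling ansatz is assumed. Gaps and forces follow power
laws with $1-\alpha=H(1+\theta)$, and as $H$ varies, $a+b$ takes every value
in its a priori range $(1/2,2)$. The family contains the infinitely wide ReLU
tree committee machine. At any margin it has $\kappa=1+c=4/3$,
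$2\alpha+\theta=1$ and $a+b<1$. All results concern the replica variational
problem, which we take as given.
\end{abstract}

\section{Introduction and motivation}
\label{sec:intro}

\subsection{Jamming exponents and the reach of $a+b=1$}

Jammed packings of spheres have many small gaps and few weak forces: the two
densities behave as $h^{-\alpha}$ and $f^{\theta}$. Charbonneau, Kurchan,
Parisi, Urbani and Zamponi (CKPUZ~\cite{CKPUZ}) computed these exponents in
infinite dimension. Their fullRSB profile decays as
$\gam\sim\gam_\infty y^{-c}$, and a matching region of width $y^{-b}$, with
$b=(1+c)/2$, is described by two equations:
\begin{align}
\frac c2J''&=(-b+c\vartheta)\,tJ'+J-\vartheta+\frac{c^2}4J'^2,
\qquad J(-\infty)=1,\quad J(+\infty)=0,\label{eq:J}\\
\frac c2p_1''&=(a-c\vartheta)p_1+(b-c\vartheta)\,tp_1'
-\frac{c^2}2(p_1J')'.\label{eq:p1}
\end{align}
Here $\vartheta$ is the indicator of $t<0$. Asking that $p_1$ be positive with
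power-law tails fixes $a=a(c)$. The gap, force and cage exponents are
\begin{equation}\label{eq:phys}
\alpha=\frac ab,\qquad\theta=\frac{c-a}{b-c},\qquad\kappa=1+c .
\end{equation}
For hard spheres, the vanishing of the replicon selects
$c=c^*\approx0.4157$.

Parisi and Zamponi~\cite{PZ} proved that $a+b=1$ at this point. Set
$f=\vartheta+\frac c2J''$, and let $K_1,N_1,D_1$ be the integrals of
$f(1-f)$, $f^2(1-f)$ and $f'^2$ against $p_1$. They showed that, for every $c$,
\begin{equation}\label{eq:PZ}
c\,(D_1-2N_1)=(1-a-b)K_1,\qquad K_1>0,
\end{equation}
while the hard-sphere replicon condition gives $D_1=2N_1$. Since
\begin{equation}\label{eq:wyart}
\alpha(2+\theta)-1=\frac{(b-a)(a+b-1)}{b(1-b)},
\end{equation}
this yields the relation $\alpha=1/(2+\theta)$ of mechanical marginal
stability~\cite{Wyart12,Lerner13}.

Equations~\eqref{eq:J}, \eqref{eq:p1} and~\eqref{eq:PZ} make sense along a
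whole curve, of which hard spheres use one point. Must every marginally stable
fullRSB solution that obeys these equations sit at that point? If not, how far
from $1$ can $a+b$ be? The conditions $0<c<1$ and $\alpha,\theta>0$ give
$0<a<c$, and hence the trivial bounds
\begin{equation}\label{eq:trivial}
\tfrac12<a+b<2 .
\end{equation}

Earlier work suggests that the hard-sphere point is very robust. It describes
the non-convex perceptron~\cite{FPSUZ} and the isostatic jamming of two-layer
networks with a few hidden units, including ReLU units~\cite{FHU}. For the
infinitely wide tree committee machine, Annesi, Malatesta and
Zamponi~\cite{AMZ} solved the fullRSB equations numerically and reported a
cage exponent $\simeq1.4157$, for ReLU as well as for a smooth activation. In
the hypostatic solutions of Refs.~\cite{FPSUZ,FHU,IUZ}, which have fewer
contacts than degrees of freedom, the power laws are absent. Simulations of
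deep networks do show hypostatic jamming together with power laws~\cite{Geiger},
but we know of no earlier mean-field solution with both properties.

We construct such solutions. The models are constraint satisfaction problems
with Gaussian constraints, whose gradients are rough with Hurst exponent $H$
[Eq.~\eqref{eq:rough} below]. For $H\le1/2$ at any margin, and for every
$H\in(0,1)$ at large margin, each minimizer of the fullRSB problem at jamming
is marginally stable and converges to the solution of Eqs.~\eqref{eq:J}
and~\eqref{eq:p1} with
\begin{equation}\label{eq:result}
c=\frac{1-H}{1+H},\qquad\text{so that}\qquad
\kappa=\frac2{1+H},\qquad1-\alpha=H(1+\theta).
\end{equation}
This is Theorem~\ref{thm:main}. The entire curve $a(c)$ is therefore realized,
and neither bound in Eq.~\eqref{eq:trivial} can be improved
(Corollary~\ref{cor:range}). The infinitely wide ReLU machine has $H=1/2$. Its
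fullRSB solution at jamming lies outside the hard-sphere class and violates
Wyart's inequality $\alpha\ge1/(2+\theta)$ (Corollary~\ref{cor:relu}).

\subsection{Strategy of the construction}

For nonlinear constraints the replicon has two terms. One counts contacts, and
the other measures the curvature of the constraints. If the second term
survives at jamming, it fixes $c$ by power counting, and the condition
$D_1=2N_1$ is lost. We show that this happens, in four steps.

\begin{enumerate}\itemsep0.3em
\item \textbf{A balance identity (Secs.~\ref{sec:stat}, \ref{sec:hypo}).}
Minimizers exist and satisfy an exact identity. For linear constraints it is a
conservation law, whose scaling form is $a+b=1$. For rough constraints it has a
source term, which diverges when $H\le1/2$ and rules out isostaticity.

\item \textbf{The exponent $c$ (Sec.~\ref{sec:frsb}).}
A concavity argument shows that the order parameter of a hypostatic minimizer
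has no flat piece near $q=1$. The replicon then vanishes on an interval, and
this gives $c$.

\item \textbf{The scaling equations (Sec.~\ref{sec:scaling}).}
We construct $J$ and $p_1$ for every $c\in(0,1)$ and find the range of $a+b$.

\item \textbf{Convergence (Sec.~\ref{sec:conv}).}
We prove that the minimizer reaches the scaling regime, and deduce the laws of
small gaps and forces.
\end{enumerate}

Several tools come from earlier work. The diffusion representation and the
first-order conditions are standard for Parisi functionals~\cite{AC,JT}, and
were used for the perceptron in Ref.~\cite{ES}. Step~2 adapts an argument for
spherical spin glasses, where $\ddot\xi^{-1/2}$ determines the continuous part
of the Parisi measure~\cite{Talagrand}. That a power-law covariance can set the
exponent of a Parisi function is familiar from random manifolds~\cite{MP}. The
Fisher--KPP form of the flow and the role of $f(1-f)$ are taken from
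Ref.~\cite{PZ}.

\subsection{What is proved and what is taken as given}

We start from the fullRSB functional of Ref.~\cite{AMZ}, written at jamming,
and from the usual replica prescription for gaps and forces. We do not prove
that they describe the finite random system. As in Eq.~\eqref{eq:phys},
$\kappa$ is defined by the profile at jamming; the approach from the
satisfiable phase is not analyzed. Within this setting we prove the existence
of the solution, its marginal stability, and the validity of the scaling
ansatz. Nothing here contradicts the theorem of Ref.~\cite{PZ}, which uses the
hard-sphere form of the replicon.

\section{From Gaussian constraints to the fullRSB flow at jamming}
\label{sec:setup}

\subsection{The variational problem}

Take $\rho n$ independent centered Gaussian fields on the unit sphere of
$\Real^n$, with covariance $\xi(q)$ between points of overlap $q$. Require all
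of them to be at least $\sigma$, the margin. We assume
$\xi(q)=\sum_{j\ge1}\xi_jq^j$ with $\xi_j\ge0$ and $\xi(1)=1$. Dots denote
derivatives in $q$, primes denote derivatives in $h$ or $t$, and $x=1-q$. We
say that $\xi$ has \emph{roughness} $H\in(0,1)$ if, as $x\to0$,
\begin{equation}\label{eq:rough}
\ddot\xi=x^{H-1}\ell(q),\qquad\ell\to\ell(1)>0,\qquad
\dot\ell=O(x^{\delta-1}),\qquad\ddot\ell=O(x^{\delta-2})
\end{equation}
for some $\delta>0$. This is assumed throughout, and it implies
$\dot\xi(1)<\infty$. Two examples are
\begin{equation}\label{eq:examples}
\xi_H(q)=\frac{(1-q)^{1+H}-1+(1+H)q}{H},\qquad
\xi_{\rm ReLU}(q)=\frac{\sqrt{1-q^2}+q(\pi-\arccos q)-1}{\pi-1}.
\end{equation}
The first has $\ell=1+H$. The second has
$\ddot\xi=(1-q^2)^{-1/2}/(\pi-1)$, so $H=1/2$. It is the normalized kernel
through which the infinitely wide ReLU tree committee machine reduces to this
model in the replica calculation~\cite{BMZ,AMZ}.

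An \emph{order parameter} consists of a number $\chi\ge0$ and a nondecreasing,
right-continuous, integrable function $y\ge0$ on $[0,1)$, such that
$\int_0^1\dd q/\lambda<\infty$. Here
\begin{equation}\label{eq:lamgam}
\lambda=\chi+\int_q^1y,\qquad
\gam=\chi\dot\xi(1)+\int_q^1y\,\dot\xi
=\dot\xi\lambda+\int_q^1\ddot\xi\lambda .
\end{equation}
We regard all quantities as functions of $q$, of $\tau=\xi(q)$, or of
$s=1-\tau$, as convenient. In particular $\partial_s\gam=y$. The Parisi
equation is $\partial_s\fh=\frac12(\fh''+y\fh'^2)$. For $\phi=-\gam\fh$ it
reads
\begin{equation}\label{eq:flow}
\partial_s\phi=\tfrac12\phi''+r\bigl(\phi-\tfrac12\phi'^2\bigr),\qquad
r=\frac y\gam,\qquad\phi(0,h)=\tfrac12h_-^2,
\end{equation}
with $h_\pm=\max(\pm h,0)$. The function called $\jh$ in
Refs.~\cite{CKPUZ,PZ} is $\jh=\fh+h_-^2/2\gam$. The functional at jamming is
\begin{equation}\label{eq:P}
\mathcal P_\rho(\chi,y)=\frac12\int_0^1\frac{\dd q}\lambda
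+\rho\,\fh(s=1,-\sigma).
\end{equation}
It is the term of order $1/\eps$ in the fullRSB
entropy~\cite[Eqs.~(29)--(31)]{AMZ}, when the Parisi function is $\eps y$ and
the largest overlap is $1-\eps\chi$. The jamming density is the largest $\rho$
for which $\mathcal P_\rho\ge0$ on all order parameters:
\begin{equation}\label{eq:rhoJ}
\rho_J=\inf_{\chi,y}\;\frac{\gam|_{s=1}}{2\phi(1,-\sigma)}
\int_0^1\frac{\dd q}\lambda .
\end{equation}
A \emph{minimizer} is an order parameter that attains this infimum. The ratio
does not change when $(\chi,y)$ is multiplied by a constant.

Below, $C$ and $\delta$ denote positive constants that may change from line to
line. All the linear parabolic equations that we meet have drifts of at most
linear growth and solutions of polynomial growth. For them the maximum
principle and the Feynman--Kac formula follow from It\^o's formula.

\subsection{The flow}

When $\chi=0$, the rate $r$ is not integrable at $s=0$, so
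Eq.~\eqref{eq:flow} needs a precise meaning. Call $\gam(s)>0$ a \emph{profile}
if it is concave and nondecreasing on $(0,1]$ and $s/\gam\to0$ as $s\to0$. Then
$r=\partial_s\log\gam$ satisfies $0\le r\le1/s$. Every order parameter gives a
profile, because $\int\dd s/\gam\le\int\dd q/\lambda$.

Let $\Phi$ be the standard normal distribution function, and put
$\bar\phi=-s\log\Phi(h/\sqrt s)$. This function solves Eq.~\eqref{eq:flow} with
$r=1/s$, and $0\le\bar\phi''\le1$. The bound
$\Phi(t)\ge e^{-(t-1)^2/2}/\sqrt{2\pi}$ for $t\le0$ gives
\begin{equation}\label{eq:barphi}
\bar\phi(s,h)\le\tfrac12(h-\sqrt s)_-^2+s .
\end{equation}
By a \emph{solution} we mean a function that is smooth in $h$, is locally
Lipschitz in $s>0$ together with its $h$-derivatives, obeys
Eq.~\eqref{eq:flow} for almost every $s$, and satisfies
\begin{equation}\label{eq:class}
0\le\phi''\le1,\qquad\tfrac12h_-^2\le\phi\le\bar\phi .
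\end{equation}
We write $m=-\phi'$ and $F=\phi''$. Differentiating the flow gives
\begin{equation}\label{eq:KPP}
\partial_sm=\tfrac12m''+rm(1-F),\qquad
\partial_sF=\tfrac12F''+rmF'+rF(1-F).
\end{equation}

\begin{lemma}\label{lem:flow}
Each profile has exactly one solution, and its restriction to $s\le s_0$
depends only on $r$ on $(0,s_0]$. If profiles converge pointwise to a profile,
the solutions and their $h$-derivatives converge locally uniformly in $s>0$.
Moreover $m>0$, and
\begin{equation}\label{eq:bounds}
0\le m-h_-\le2\sqrt s,\qquad|\partial_h^jF|\le C_js^{-j/2},\qquad
\phi-\tfrac12h_-^2\le\frac{\gam(s)}2\int_0^s\frac{\dd s'}{\gam(s')},
\end{equation}
where the constants $C_j$ are universal.
\end{lemma}

\begin{proof}
A nonnegative function with $\phi''\le1$ satisfies $\phi\ge\frac12\phi'^2$, as
one sees by evaluating it at $h-\phi'(h)$. So the coefficient of $r$ in
Eq.~\eqref{eq:flow} is nonnegative, and $\bar\phi$ is a supersolution for every
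profile.

\emph{Comparison.} Let $\phi$ be a solution, and let $\psi\ge\frac12h_-^2$ be
a supersolution with $0\le\psi''\le1$. The function
$d=[\phi(s,h)-\psi(s,h-\sqrt\eps)]/\gam(s)$ satisfies
\begin{equation}\label{eq:diff}
\partial_sd\le\tfrac12d''-\tfrac r2(\phi'+\psi')\,d' .
\end{equation}
By Eq.~\eqref{eq:barphi}, $d\le\eps/\gam(\eps)$ at $s=\eps$, and hence for all
$s\ge\eps$. Letting $\eps\to0$ gives $\phi\le\psi$. This proves uniqueness on
every interval $(0,s_0]$. The supersolution
$\psi=\frac12h_-^2+\frac12\gam\int_0^s\gam^{-1}$ gives the last bound in
Eq.~\eqref{eq:bounds}.

\emph{Bounds on $m$.} Since $\partial_s\phi\ge\frac12\phi''$, we have $\phi>0$.
It is convex and tends to $0$ at $+\infty$, so $m$ is positive and decreases to
$0$. The function $h+m$ is nondecreasing. It tends to $0$ at $-\infty$, because
$\phi-\frac12h^2=O(\log|h|)$ there. Thus
$0\le m-h_-\le m(s,0)\le(2\bar\phi(s,0))^{1/2}\le2\sqrt s$.

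\emph{Bounds on $F$.} Fix $(s_0,h_0)$. For $s\in[s_0/2,s_0]$, measure $h$ from
the curve $\dd h/\dd s=-rm$ through this point, in units of $\sqrt{s_0}$, and
measure $s$ in units of $s_0$. Since $|m'|\le1$ and $sr\le1$, the equation for
$F$ has universally bounded coefficients on a unit cylinder. Interior
$W^{2,1}_p$ estimates~\cite[Ch.~VII]{Lieberman}, applied in turn to
$F,F',\dots$, give the constants $C_j$.

\emph{Existence and stability.} First let $\gam$ be piecewise linear with
$\gam(0)>0$. On a piece of slope $y>0$, the function $e^{-y\phi/\gam}$ solves
the heat equation; if $y=0$, then $\phi$ does. The heat flow preserves
log-concavity, so $\phi''\ge0$. After a time $\Delta$, it maps $e^{-yh^2/2\gam}$
times a log-convex function to $e^{-yh^2/2(\gam+y\Delta)}$ times a mixture of
log-convex functions. Hence $\phi''\le1$. The remaining bounds in
Eq.~\eqref{eq:class} follow by comparison with the subsolution $\frac12h_-^2$
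and with $\bar\phi$. Here $r$ is bounded, so Eq.~\eqref{eq:diff} can be used
from $s=0$ without a shift.

If profiles $\gam_i$ converge to a profile $\gam$, concavity gives $r_i\to r$
almost everywhere. The bounds above make the solutions locally precompact, with
all their $h$-derivatives, and every limit is a solution for $\gam$. Polygonal
approximation now gives existence, and uniqueness gives stability.
\end{proof}

\subsection{Gaps and forces}

The distribution $P(s,h)$ of the fullRSB equations is the density of the
diffusion
\[
\dd X=r\,m(s,X)\,\dd\tau+\dd W,\qquad X|_{\tau=0}=-\sigma,
\]
where $W$ is a Brownian motion. Evaluate $m$, $F$ and their derivatives at
$(s,X)$, and put $U=X+m$ and $R=m/\gam$. By It\^o's formula and
Eq.~\eqref{eq:KPP},
\begin{equation}\label{eq:ito}
\begin{aligned}
\dd U&=(1-F)\,\dd W,&\dd F&=-rF(1-F)\,\dd\tau+F'\,\dd W,\\
\dd R&=-\gam^{-1}F\,\dd W,\qquad&\dd F'&=-r(1-3F)F'\,\dd\tau+F''\,\dd W .
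\end{aligned}
\end{equation}
The nonnegative martingales $U$ and $R$ converge almost surely as $\tau\to1$.
Their limits are the \emph{gap} $U_J$ and the \emph{force} $R_J$. We shall see
that they are also the limits of $X_+$ and $X_-/\gam$, which is the usual
prescription~\cite{FPSUZ}.

Define
\[
M=\E R^2,\quad Z=\E F,\quad S=\E F^2,\quad K=Z-S,\quad
N=\E F^2(1-F),\quad D=\E F'^2 .
\]
From Eq.~\eqref{eq:ito} and $0\le F\le1$,
\begin{equation}\label{eq:moments}
\begin{gathered}
\partial_\tau M=S/\gam^2,\qquad\partial_\tau Z=-rK,\qquad
\partial_\tau S=D-2rN,\\
\partial_\tau D\ge-2rD,\qquad|\partial_\tau N|\le2D+rK .
\end{gathered}
\end{equation}
Since $N\le S$ and $\partial_\tau\gam=-r\gam$, both $S/\gam^2$ and $D/\gam^2$
are nondecreasing in $\tau$. Also $M\ge M|_{\tau=0}>0$.

\begin{lemma}\label{lem:eta}
Let $\chi=0$. Then $F$ converges almost surely to a limit in $\{0,1\}$. Let $z$
be the mean of this limit, and put $\eta=K+Z-z$. Then $\eta\to0$ as $s\to0$,
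and
\[
\eta=K+\int_0^srK\,\dd s',\qquad|S-z|\le\eta,\qquad sD\le8\eta .
\]
\end{lemma}

\begin{proof}
The bounded supermartingale $F$ converges, so $K$ has a limit. This limit is
zero, because $Z-z=\int_0^srK$ is finite while $\int_0^sr=\infty$. This proves
everything except the last bound. Using $N\le K$,
\[
\int_0^sD\,\dd s'=z-S+2\int_0^srN\,\dd s'\le z-S+2(Z-z)=\eta .
\]
For $s/2\le s'\le s$ we have $D(s')\ge D(s)\gam(s')^2/\gam(s)^2\ge D(s)/4$, by
concavity of $\gam$. Hence $sD\le8\eta$.
\end{proof}

Lemma~\ref{lem:tails} will identify $z$ with the fraction of constraints that
are in contact. Thus $\rho_Jz$ is the number of contacts per degree of freedom,
and \emph{hypostatic} means $\rho_Jz<1$.

\section{The minimizers}

\subsection{Existence and stationarity}
\label{sec:stat}

\begin{lemma}\label{lem:exist}
A minimizer exists. If $\sigma\ge\dot\xi(1)^{1/2}$, then $\rho_J<1$.
\end{lemma}

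\begin{proof}
Normalize a minimizing sequence by $\lambda|_{q=0}=1$. Its members are concave
and nonincreasing, with $1-q\le\lambda\le1$, so a subsequence converges
pointwise on $[0,1)$. By Eq.~\eqref{eq:lamgam}, the functions $\gam$ converge
too, and $\gam|_{s=1}\ge1$. Since $\phi\le\bar\phi$, the integrals
$\int\dd q/\lambda$ are bounded. By Fatou's lemma the limit is an order
parameter, and by Lemma~\ref{lem:flow} it attains the infimum.

The choice $\chi=1$, $y=0$ gives
$\rho_J\le\dot\xi(1)/\E(\sigma-\mathcal N)_+^2$, with $\mathcal N$ standard
normal. For $\sigma>0$ the denominator exceeds $\sigma^2$, by Jensen's
inequality.
\end{proof}

For the rest of this section, fix a minimizer and put $\rho=\rho_J$. Let
$\Sigma$ be the support of the measure $\dd y$ in $(0,1)$, and define
\[
\Gamma(q)=\rho\,\dot\xi M-\int_0^q\lambda^{-2},\qquad
\omega=\frac{\dot\xi\lambda}\gam .
\]
Equation~\eqref{eq:lamgam} gives $\dot\xi(q)/\dot\xi(1)\le\omega\le1$, so
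$1-\omega=O(x^H)$. By Eq.~\eqref{eq:moments},
\begin{equation}\label{eq:replicon}
-\lambda^2\,\dot\Gamma=1-\rho\,\omega^2S-\rho\,\ddot\xi\lambda^2M .
\end{equation}
The right-hand side is the replicon eigenvalue, up to a positive factor. Its
vanishing is the marginal-stability condition~\cite[Eq.~(39)]{AMZ}. For linear
constraints this condition is $\rho S=1$, as for hard spheres.

\begin{lemma}\label{lem:stat}
We have $\chi=0$, and $\Sigma$ accumulates at $1$. On $\Sigma$, $\Gamma=0$ and
$\dot\Gamma\le0$.
\end{lemma}

\begin{proof}
Consider order parameters $(\chi+\eps\chi_1,y+\eps\zeta)$, with $\zeta$ bounded
and $\eps\downarrow0$. Assume either that $\chi>0$, or that $\chi_1=0$ and
$\zeta$ vanishes near $q=1$. The difference $d=\fh_\eps-\fh$ solves
\[
\partial_sd=\tfrac12d''+\tfrac y2(\fh'+\fh_\eps')\,d'
+\tfrac\eps2\,\zeta\,\fh_\eps'^2 .
\]
In the first case,
$d(0,h)=\frac\eps2\chi_1\dot\xi(1)\fh'(0,h)^2(1+O(\eps))$. In the second,
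$d=0$ for small $s$. In both cases the Lipschitz constant of the drift is
integrable over the relevant range of $s$, uniformly in $\eps$, and the drift
converges to $rm$ by Lemma~\ref{lem:flow}. Since $\fh'(s,X)=R$, the
Feynman--Kac formula and minimality give
\begin{equation}\label{eq:var}
0\le2\,\partial_\eps\mathcal P_\rho\big|_{\eps=0^+}
=\chi_1\Gamma(1)+\int_0^1\zeta\,\Gamma\,\dd q .
\end{equation}

Suppose $\chi>0$. Taking $\chi_1=\pm1$ gives $\Gamma(1)=0$, and taking
$\zeta=\mathbf 1_{[q,1)}$ gives $\int_q^1\Gamma\ge0$. But
$\dot\Gamma\ge\rho\ddot\xi M-\chi^{-2}\to+\infty$, so $\Gamma<0$ just below
$q=1$, a contradiction. Hence $\chi=0$. Since $1/\lambda$ is integrable, $y$ is
unbounded, and $\Sigma$ accumulates at $1$.

Now take $q_1\in\Sigma$ and $q_2\in(0,1)$. Move a fraction $\eps$ of the mass
of $\dd y$ from a small interval around $q_1$ to the point $q_2$. This is a
variation of the second kind. As the interval shrinks, Eq.~\eqref{eq:var} gives
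$\int_0^{q_1}\Gamma\ge\int_0^{q_2}\Gamma$. So the $C^2$ function
$\int_0^q\Gamma$ has a maximum at $q_1$.
\end{proof}

\begin{lemma}\label{lem:L2}
The integral $\int_0^1\lambda^{-2}\dd q$ is finite. Consequently $M$ has a
finite limit, and $x/\lambda^2\to0$.
\end{lemma}

\begin{proof}
Suppose the integral diverges. The continuous martingale $R$ converges, so its
quadratic variation $\int F^2\gam^{-2}\dd\tau$ is almost surely finite. The
limit of $F$ must then be $0$, and $S\to0$. By Eq.~\eqref{eq:moments},
$M=o(\int_0^q\lambda^{-2})$. Thus $\Gamma\to-\infty$, which contradicts
Lemma~\ref{lem:stat}. The consequences follow from $S\le1$ and
$x/\lambda^2\le\int_q^1\lambda^{-2}$.
\end{proof}

\subsection{The balance identity and hypostaticity}
\label{sec:hypo}

\begin{lemma}\label{lem:balance}
Let $\mathcal E=(\rho\,\omega Z-1)/\lambda$. For $q_0,q\in\Sigma$,
\begin{equation}\label{eq:balance}
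\mathcal E(q)-\mathcal E(q_0)
=\rho\int_{q_0}^q\ddot\xi\Bigl(\frac Z\gam-yM\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
We have $\mathcal E=\rho\dot\xi Z/\gam-1/\lambda$, and
Eq.~\eqref{eq:moments} gives $\partial_\tau(Z/\gam)=yS/\gam^2$. Together with
Eq.~\eqref{eq:replicon}, this yields
\[
\dot{\mathcal E}=\rho\,\ddot\xi\,(Z/\gam-yM)+y\,\dot\Gamma .
\]
The integral of the last term is $[y\Gamma]-\int\Gamma\,\dd y$, which vanishes
because $\Gamma=0$ on $\Sigma$.
\end{proof}

To see the link with Ref.~\cite{PZ}, put $\ddot\xi=0$ and $\rho S=1$. The
identity then says that $K/\gam$ is constant. The scaling ansatz gives
$K\propto y^{a-b}$, so $a-b=-c$, which is $a+b=1$. For rough constraints the
right-hand side of Eq.~\eqref{eq:balance} cannot be neglected.

\begin{proposition}\label{prop:hypo}
If $\rho z\ge1$, then $\lambda=o(x^{1-H})$. If $H\le1/2$ or
$\sigma\ge\dot\xi(1)^{1/2}$, then $\rho z<1$.
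\end{proposition}

\begin{proof}
Let $\rho z\ge1$. Since $Z\ge z$, we have
$\mathcal E\ge(\omega-1)/\lambda\ge-Cx^H/\lambda$. Fix $q_0\in\Sigma$. As $M$
is bounded below, Eq.~\eqref{eq:balance} gives, for $q\in\Sigma$ with $q>q_0$,
\[
\int_{q_0}^qx^{H-1}y
\le C\Bigl(1+\frac{x^H}\lambda+H\int_{q_0}^q\frac{x^{H-1}}\lambda\Bigr)
=C'+C\int_{q_0}^qx^{H-1}y\,\frac x{\lambda^2}.
\]
The equality holds because the derivative of $x^H/\lambda$ in $q$ is
$-Hx^{H-1}/\lambda+x^Hy/\lambda^2$. By Lemma~\ref{lem:L2}, $x/\lambda^2\to0$.
The last integral can therefore be absorbed into the left-hand side, up to a
constant. Letting $q\to1$ in $\Sigma$, we find that $x^{H-1}y$ is integrable.
Hence
\[
x^{H-1}\lambda\le\int_q^1x^{H-1}y\longrightarrow0,
\]
which is the first claim. For $H\le1/2$ it gives $\lambda^2=o(x)$, contrary to
Lemma~\ref{lem:L2}. For $\sigma\ge\dot\xi(1)^{1/2}$, Lemma~\ref{lem:exist}
gives $\rho z\le\rho<1$ directly.
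\end{proof}

\subsection{Marginal stability and the exponent $c$}
\label{sec:frsb}

\begin{proposition}\label{prop:frsb}
Assume $\rho z<1$, and put $k=(1-H)/2$. On some interval $(q_0,1)$, the
function $y$ is continuous and strictly increasing, and the replicon
\eqref{eq:replicon} vanishes. For some $A>0$, as $x\to0$,
\begin{equation}\label{eq:power}
\lambda\sim Ax^k,\qquad y\sim kAx^{k-1},\qquad sr=k+O(\eta+s^\delta).
\end{equation}
\end{proposition}

\begin{proof}
The function $V=1-\rho\omega^2S$ tends to $1-\rho z>0$. Near $q=1$, define
\[
\Psi=\Bigl(\frac V{\rho\,\ddot\xi M}\Bigr)^{1/2}=x^ke^w,\qquad
w=\frac12\log\frac V{\rho\,\ell M}.
\]
Then $w$ has a finite limit, and Eq.~\eqref{eq:replicon} becomes
$\dot\Gamma=V(\Psi^{-2}-\lambda^{-2})$. We estimate the derivatives of the
factors in $w$. Recall that $s\sim\dot\xi(1)x$ and $y/\lambda\le1/x$, and that
$y$ is locally constant off $\Sigma$.
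\begin{itemize}
\item We have $\dot\omega/\omega=\ddot\xi/\dot\xi-(1-\omega)y/\lambda$. Hence
$\dot\omega=O(x^{H-1})$, and $\ddot\omega=O(x^{H-2})$ off $\Sigma$.

\item Equation~\eqref{eq:moments} and Lemma~\ref{lem:eta} give
$\dot S=O(\eta/x)$. Off $\Sigma$ we have $\partial_\tau r=r^2$, so
\[
\partial_\tau^2S=\partial_\tau D-2r^2N-2r\,\partial_\tau N
\ge-6rD-4r^2K .
\]
It follows that $\ddot S\ge-C\eta/x^2$ there.

\item The function $\dot M=\dot\xi S/\gam^2$ is nondecreasing, and
$x\dot M=O(x/\lambda^2)$.
\end{itemize}
With Eq.~\eqref{eq:rough} and Lemma~\ref{lem:L2}, these estimates give
\begin{equation}\label{eq:w}
x\dot w=O(\eta+x^\delta+x/\lambda^2)=o(1),\qquad\qquad
x^2\ddot w\le o(1)\quad\text{off }\Sigma .
\end{equation}
Therefore, off $\Sigma$ and close enough to $q=1$,
\[
x^2\,\ddot\Psi/\Psi=(x\dot w-k)^2-k+x^2\ddot w\le k^2-k+o(1)<0 .
\]

Suppose that $(q_1,q_2)$ is a component of the complement of $\Sigma$ in this
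region. Both endpoints lie in $\Sigma$, so $\lambda\le\Psi$ at both, by
Lemma~\ref{lem:stat}. Between them, $\lambda$ is affine and $\Psi$ is strictly
concave. Thus $\lambda<\Psi$ and $\dot\Gamma<0$ throughout. This contradicts
$\Gamma(q_1)=\Gamma(q_2)=0$.

So $\Sigma$ contains an interval $(q_0,1)$. On it, $\Gamma=0$ and
$\lambda=\Psi$, and $y=\lambda(k-x\dot w)/x$ is continuous. This proves the
first two relations in Eq.~\eqref{eq:power}. For the third, write
$sr=\omega(k-x\dot w)\,s/(x\dot\xi)$, and use Eq.~\eqref{eq:w} with
$x/\lambda^2=O(x^H)$.
\end{proof}

Eliminating $x$ gives $\gam\sim\gam_\infty y^{-c}$ with
$c=k/(1-k)=(1-H)/(1+H)$.

\section{The scaling equations at fixed $c$}
\label{sec:scaling}

For $c\in(0,1]$, put $b=(1+c)/2$ and $k=c/2b$. Let $\phi_c$ be the solution for
the profile $\gam=s^k$. By uniqueness,
$\phi_c(\eps s,\sqrt\eps h)=\eps\phi_c(s,h)$. We can therefore define $J$ by
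\begin{equation}\label{eq:phic}
\phi_c(s,h)=\tfrac12h_-^2+bs\,J(t),\qquad t=h\sqrt{k/s}.
\end{equation}
Lemma~\ref{lem:flow} gives $0\le J\le1$. Substituting in Eq.~\eqref{eq:flow}
gives the differential equation in Eq.~\eqref{eq:J}, and
$\phi_c''=\vartheta+\frac c2J''=f\in[0,1]$. Put
\[
\mu(t)=-\sqrt{k/s}\,\phi_c'=t_--\tfrac c2J',\qquad
\beta=bt+c\mu,\qquad B=\frac1c\int_0^t\beta .
\]
Then $\beta'=b-cf\in[b-c,b]$, and Eq.~\eqref{eq:p1} takes the form
\begin{equation}\label{eq:FP}
\tfrac c2p_1''-(\beta p_1)'=-\nu p_1,\qquad\nu=b-a .
\end{equation}
The substitution $p_1=e^B\varphi$ turns this into
$\mathcal H\varphi=\nu\varphi$, where
\begin{equation}\label{eq:H}
\mathcal H=\tfrac c2\bigl(-\partial_t^2+B'^2+B''\bigr)
=\tfrac c2(-\partial_t+B')(\partial_t+B')+\beta' .
\end{equation}
For $c<1$ the potential grows quadratically. So $\mathcal H$ has simple
eigenvalues $\nu_0<\nu_1<\dots$ and an orthonormal basis of eigenfunctions
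$\varphi_j$, with $\varphi_0>0$. We set $\nu=\nu_0$, $a(c)=b-\nu$ and
$p_1=e^B\varphi_0$. Any positive solution of Eq.~\eqref{eq:FP} with power-law
tails gives a positive eigenfunction of $\mathcal H$, so this is the $a(c)$ of
Refs.~\cite{CKPUZ,PZ}.

\begin{lemma}\label{lem:scaling}
Let $0<c<1$. Then $J(-\infty)=1$, $J(+\infty)=0$ and $0<a(c)<c$. Moreover
$|p_1'/p_1|\le C/(1+|t|)$, and for some $C_\pm>0$,
\[
p_1\sim C_+t^{-\alpha}\quad(t\to+\infty),\qquad
p_1\sim C_-|t|^\theta\quad(t\to-\infty),
\]
with $\alpha$ and $\theta$ given by Eq.~\eqref{eq:phys}.
\end{lemma}

\begin{proof}
Put $u=t+\mu\ge0$. The equation for $m$ becomes
\[
\tfrac c2\mu''+\beta\mu'=(b-c)\mu,\qquad\tfrac c2u''+\beta u'=bu .
\]
Hence $e^{2B}f$ decreases and $e^{2B}(1-f)$ increases, so $f-\vartheta$ has
Gaussian decay at both ends. So does $\mu-t_-$, which vanishes at infinity, and
by the equations so do its higher derivatives. Equation~\eqref{eq:J} now gives
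$J-\vartheta\to0$.

The first operator on the right of Eq.~\eqref{eq:H} is nonnegative and
annihilates $e^{-B}$. Since $f$ is not constant,
\[
b-c<\int\beta'\varphi_0^2\le\nu\le\frac{\int\beta'e^{-2B}}{\int e^{-2B}}<b .
\]
This is $0<a<c$.

Finally, $\varphi_0''=Q\varphi_0$ with $Q=B'^2+B''-2\nu/c$. Up to terms with
Gaussian decay, $\beta=\beta_\pm t$ at $\pm\infty$, where $\beta_+=b$ and
$\beta_-=b-c$. Thus
\[
\sqrt Q=|B'|+\frac{\beta_\pm-2\nu}{2\beta_\pm|t|}+O(|t|^{-3}).
\]
By the Liouville--Green theorem~\cite[Ch.~6, Thm.~2.1]{Olver}, the decaying
solution is a multiple of $Q^{-1/4}\exp(-|\int^t\sqrt Q|)(1+\epsilon)$, with
$\epsilon=O(t^{-2})$ and $\epsilon'=O(1/|t|)$. Hence
$p_1\sim C_\pm|t|^{\nu/\beta_\pm-1}$ and $p_1'/p_1=O(1/|t|)$.
\end{proof}

\begin{lemma}\label{lem:range}
The function $a(c)+b$ maps $(0,1)$ continuously onto $(1/2,2)$. It is smaller
than $1$ for $c\le1/3$.
\end{lemma}

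\begin{proof}
By Lemma~\ref{lem:flow}, $\beta$ and $\beta'$ depend continuously on
$c\in(0,1]$, locally uniformly in $t$. For $c$ in a compact subset of $(0,1)$,
the potentials in Eq.~\eqref{eq:H} are bounded below by $t^2/C-C$. So $\nu$ is
continuous on $(0,1)$. The bounds $0<a<c$ give
\[
\frac{1+c}2<a+b<\frac{1+3c}2 .
\]
It remains to show that $a+b=2b-\nu$ tends to $2$ as $c\to1$. At $c=1$ we have
$\beta=t+\mu$, which is nondecreasing and tends to $0$ at $-\infty$. A wide,
compactly supported test function placed far to the left then has an
arbitrarily small Rayleigh quotient for $\mathcal H$. For a fixed test
function the quotient is continuous in $c$. Hence $\nu\to0$ as $c\to1$.
\end{proof}

\section{Convergence to the scaling regime}
\label{sec:conv}

We return to a minimizer with $\rho_Jz<1$, and take $c=(1-H)/(1+H)$. The two
definitions of $k$ then agree. Put
\[
v=-\frac{\log s}{2b},\qquad T=X\sqrt{k/s},\qquad
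\mu_v(t)=\sqrt{k/s}\;m(s,h),\qquad t=h\sqrt{k/s}.
\]
By Eq.~\eqref{eq:power}, $e^v\sim Cy$ and $t\sim hy^b/\sqrt{\gam_\infty}$, which
is the scaling variable of CKPUZ. The density $\pi_v$ of $T$ satisfies
\begin{equation}\label{eq:pi}
\partial_v\pi_v=\tfrac c2\pi_v''-(\beta_v\pi_v)',\qquad
\beta_v=bt+2b\,sr\,\mu_v .
\end{equation}
Fix $v_0>0$ so large that $\beta_v'\ge b-2b\,sr\ge(b-c)/2$ for all $v\ge v_0$.
Up to that time, $X$ has a uniformly Lipschitz drift. So $\pi_{v_0}$ is
continuous and has Gaussian upper and lower bounds (see, e.g.,
Ref.~\cite{DM}).

\subsection{The function $J$}

\begin{lemma}\label{lem:rate}
Uniformly in $h$, as $s\to0$,
\[
sr-k=O(s^\delta),\qquad\phi-\phi_c=O(s^{1+\delta}),\qquad
|\mu_v-\mu|+|F-f|=O(s^\delta).
\]
\end{lemma}

\begin{proof}
The maximum principle for Eq.~\eqref{eq:pi} gives
$\sup\pi_v\le Ce^{-(b-c)v/2}$. Also
\[
\int F(1-F)\,\dd h\le\int_0^\infty F\,\dd h+\int_{-\infty}^0(1-F)\,\dd h
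=2m(s,0)\le4\sqrt s .
\]
Hence $K=O(s^\delta)$, and then $\eta=O(s^\delta)$ by Lemma~\ref{lem:eta}.
Equation~\eqref{eq:power} gives the first estimate.

The function $d=(\phi-\phi_c)/\gam$ solves
\[
\partial_sd=\tfrac12d''-\tfrac r2(\phi'+\phi_c')\,d'
+\gam^{-1}(r-k/s)\bigl(\phi_c-\tfrac12\phi_c'^2\bigr).
\]
By Eq.~\eqref{eq:bounds}, $\sup_h|d|\to0$ as $s\to0$, and
$0\le\phi_c-\frac12\phi_c'^2\le bs$. The source is therefore
$O(s^{\delta-k})$, and $d=O(s^{1+\delta-k})$. This is the second estimate.

As a function of $t$, $(\phi-\phi_c)/s$ is thus $O(s^\delta)$, and its third
derivative is bounded by Eq.~\eqref{eq:bounds}. Interpolating between these
two bounds gives the last estimate, with a smaller $\delta$.
\end{proof}

\subsection{The function $p_1$}

\begin{lemma}\label{lem:density}
The ratio $g_v=e^{\nu v}\pi_v/p_1$ is bounded uniformly in $t$ and $v\ge v_0$.
As $v\to\infty$, it converges locally uniformly to a positive constant.
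\end{lemma}

\begin{proof}
Equations~\eqref{eq:FP} and~\eqref{eq:pi} give
\[
\partial_vg_v=\tfrac c2g_v''+\Bigl(c\,\frac{p_1'}{p_1}-\beta_v\Bigr)g_v'
-e_vg_v,\qquad
e_v=\beta_v'-\beta'+(\beta_v-\beta)\frac{p_1'}{p_1}.
\]
By Lemma~\ref{lem:rate}, $|\beta_v-\beta|\le Ce^{-\delta v}(1+|t|)$ and
$|\beta_v'-\beta'|\le Ce^{-\delta v}$. With Lemma~\ref{lem:scaling} this gives
$\sup|e_v|\le Ce^{-\delta v}$, which is integrable in $v$. By the Feynman--Kac
formula, $g_v(t)$ lies between two fixed positive multiples of
$\E\,g_{v_0}(Y)$. Here $Y$ is the endpoint of a diffusion that starts at $t$
and has drift $cp_1'/p_1-\beta_{v'}$, with $v'$ running from $v$ down to $v_0$.

The function $g_{v_0}$ is bounded, continuous and positive. So $g_v$ is
uniformly bounded. The drift is linearly restoring, so $\E Y^2\le C(1+t^2)$
uniformly in $v$. Hence $g_v$ is also bounded away from zero on each compact
set.

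Next, put $\psi_j=e^{-B}\varphi_j$. It satisfies
$\frac c2\psi_j''+\beta\psi_j'=-\nu_j\psi_j$, and as in
Lemma~\ref{lem:scaling} it has Gaussian decay, together with its derivatives.
The coefficients $A_j=\int g_v\varphi_0\varphi_j=e^{\nu v}\int\pi_v\psi_j$
therefore obey
\[
\partial_vA_j+(\nu_j-\nu)A_j=\int g_v\,p_1(\beta_v-\beta)\,\psi_j'
=O(e^{-\delta v}).
\]
Thus $A_0$ converges, and $A_j\to0$ for each $j\ge1$. Since $g_v\varphi_0$ is
bounded in $L^2$, it converges weakly to a multiple of $\varphi_0$. Interior
estimates make the functions $g_v$ locally equicontinuous, so they converge
locally uniformly to a constant. The lower bound shows that this constant is
positive.
\end{proof}

\subsection{Small gaps and weak forces}

We write $\asymp$ when the ratio of the two sides stays between positive
constants. Since $(b-c)/b=H$, Eq.~\eqref{eq:phys} gives
\begin{equation}\label{eq:relation}
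\nu/b=1-\alpha=H(1+\theta).
\end{equation}

\begin{lemma}\label{lem:tails}
Almost surely, exactly one of $U_J$ and $R_J$ is positive, and
$z=\Prob(R_J>0)>0$. As $\eps\to0$,
\[
\Prob(0<U_J<\eps)\asymp\eps^{1-\alpha},\qquad
\Prob(0<R_J<\eps)\asymp\eps^{1+\theta}.
\]
\end{lemma}

\begin{proof}
We have $\sqrt s/\gam\asymp s^{H/2}\to0$. So Eq.~\eqref{eq:bounds} gives
$X_+\to U_J$ and $X_-/\gam\to R_J$, and in particular $U_JR_J=0$.
Lemma~\ref{lem:density} gives $\pi_v\le Cs^{\nu/2b}p_1$. Using the tails of
$p_1$ and Eq.~\eqref{eq:relation}, we obtain
\[
\Prob(0\le X\le\eps)\le C\eps^{1-\alpha},\qquad
\Prob(-\eps\gam\le X\le0)\le C\bigl(s^{H/2}+\eps\bigr)^{1+\theta}.
\]
Letting $s\to0$ proves the two upper bounds. It also shows that
$\Prob(U_J=R_J=0)=0$. Now $T\to+\infty$ on $\{U_J>0\}$, and $T\to-\infty$ on
$\{R_J>0\}$. By Lemma~\ref{lem:rate}, $F$ tends to $0$ and to $1$ on these two
events. Thus $z=\Prob(R_J>0)$.

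For the lower bounds, fix a large $L$. By Lemma~\ref{lem:density}, each of the
events $\pm T\in[L,L+1]$ has probability at least $s^{\nu/2b}/C$. By
Eq.~\eqref{eq:ito}, the conditional variances of $U_J-U$ and $R_J-R$ are at
most $s$ and $\int_0^s\gam^{-2}\le Cs/\gam^2$. On the first event,
$U=(L/\sqrt k+O(1))\sqrt s$. Chebyshev's inequality then gives
$0<U_J<C\sqrt s$ with conditional probability at least $1/2$. On the second
event, $R=(L/\sqrt k+O(1))\sqrt s/\gam$, and in the same way
$0<R_J<Cs^{H/2}$ with conditional probability at least $1/2$. Choose
$\eps=C\sqrt s$ and $\eps=Cs^{H/2}$ respectively, and use
Eq.~\eqref{eq:relation}. The second lower bound also gives $z>0$.
\end{proof}

\section{Assembling the examples}
\label{sec:together}

\begin{theorem}\label{thm:main}
Let $\xi$ have roughness $H\in(0,1)$ in the sense of Eq.~\eqref{eq:rough}.
Assume that $H\le1/2$ or that $\sigma\ge\dot\xi(1)^{1/2}$. Put
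\[
c=\frac{1-H}{1+H},\qquad b=\frac1{1+H},\qquad a=a(c),
\]
and define $\alpha,\theta,\kappa$ by Eq.~\eqref{eq:phys}. The variational
problem~\eqref{eq:rhoJ} has a minimizer, and every minimizer has the following
properties.
\begin{enumerate}
\item[(a)] \emph{Marginal fullRSB.} On an interval $(q_0,1)$, the function $y$
is continuous and strictly increasing, and the replicon vanishes. As $q\to1$,
we have $1-q\sim Cy^{-\kappa}$ and $\gam\sim\gam_\infty y^{-c}$.

\item[(b)] \emph{Hypostaticity.} $0<\rho_J\,\Prob(U_J=0)<1$.

\item[(c)] \emph{Scaling.} As $q\to1$, locally uniformly in
$t=hy^b/\sqrt{\gam_\infty}$,
\[
-\frac{2y}c\,\jh\longrightarrow J(t),\qquad y^{-a}P\longrightarrow C\,p_1(t),
\]
where $J$ and $p_1>0$ solve Eqs.~\eqref{eq:J} and~\eqref{eq:p1}, with
$0\le f\le1$.

\item[(d)] \emph{Power laws.} As $\eps\to0$,
$\Prob(0<U_J<\eps)\asymp\eps^{1-\alpha}$ and
$\Prob(0<R_J<\eps)\asymp\eps^{1+\theta}$. The exponents $\alpha$ and $\theta$
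are positive and satisfy $1-\alpha=H(1+\theta)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Existence is Lemma~\ref{lem:exist}. Proposition~\ref{prop:hypo} gives
$\rho_Jz<1$, so Proposition~\ref{prop:frsb} and Sec.~\ref{sec:conv} apply. The
former gives (a). Lemmas~\ref{lem:scaling} and~\ref{lem:tails} and
Eq.~\eqref{eq:relation} give (b) and (d). For (c), Lemma~\ref{lem:rate} shows
that
\[
-\frac{2y}c\,\jh=\frac{2r}c\bigl(\phi-\tfrac12h_-^2\bigr)
=\frac{sr}k\,J+O(s^\delta)\longrightarrow J .
\]
Finally, $P=\sqrt{k/s}\,\pi_v=\sqrt k\,e^{av}g_vp_1$, and
Lemma~\ref{lem:density} applies.
\end{proof}

\begin{corollary}\label{cor:range}
Every $c\in(0,1)$, and every value of $a+b$ in $(1/2,2)$, occurs for a
minimizer with properties (a)--(d).
\end{corollary}

\begin{proof}
Take $\xi=\xi_H$ with $H=(1-c)/(1+c)$, and $\sigma=(1+1/H)^{1/2}$. Apply
Theorem~\ref{thm:main} and Lemma~\ref{lem:range}.
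\end{proof}

\begin{corollary}\label{cor:relu}
For the kernel $\xi_{\rm ReLU}$ and any margin, every minimizer is hypostatic
and marginally stable near $q=1$, with
\[
\kappa=\frac43,\qquad a+b<1,\qquad0<\theta<1,\qquad
\alpha=\frac{1-\theta}2<\frac1{2+\theta}.
\]
\end{corollary}

\begin{proof}
Here $H=1/2$, so $c=1/3$, $b=2/3$ and $0<a<1/3$. Thus $\alpha=3a/2$ and
$\theta=1-3a$. The last inequality follows from Eq.~\eqref{eq:wyart}.
\end{proof}

\section{Discussion and outlook}
\label{sec:discussion}

A vanishing replicon, a matching region governed by Eqs.~\eqref{eq:J}
and~\eqref{eq:p1}, and power laws for gaps and forces do not together restrict
$a+b$ beyond Eq.~\eqref{eq:trivial}. The algebraic identity~\eqref{eq:PZ} holds
in all our examples. What is lost is the step from marginal stability to
$D_1=2N_1$. For hard spheres, the contacts alone saturate the replicon. Here
they supply a fraction $\rho_Jz<1$, and the curvature of the constraints
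supplies the rest. The link between phase-space and mechanical marginality
found in Ref.~\cite{PZ} thus depends on the form of the replicon.

We close with four questions that the proof leaves open.

(i) \emph{The boundary of the hard-sphere class.} For $H>1/2$ and general
margin, Proposition~\ref{prop:hypo} gives an alternative: a minimizer is
hypostatic, or else $\lambda=o(x^{1-H})$. The hard-sphere profile
$\lambda\asymp x^{1-1/\kappa^*}$, with $\kappa^*=1+c^*$, fits the second case
only if $H>1/\kappa^*\approx0.706$. We conjecture that
Theorem~\ref{thm:main} holds at every margin for $H<1/\kappa^*$, and that for
larger $H$ the margin drives a transition between the two classes.

(ii) \emph{The approach to jamming.} In the CKPUZ theory, the exponent $\kappa$
of the profile also governs the cage size as the pressure diverges. If the same
holds here, the asymptotic cage exponent of the ReLU machine is $4/3$, and the
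value $\simeq1.4157$ reported in Ref.~\cite[Fig.~3]{AMZ} is pre-asymptotic for
this activation. The contact number gives an independent numerical test.

(iii) \emph{Finite width.} Our limit takes infinite width before jamming,
whereas Ref.~\cite{FHU} finds the hard-sphere class with a few hidden units.
The crossover is not described here. We also note that the ReLU relation
$\alpha=(1-\theta)/2$ saturates the other known stability bound for packings,
associated with localized excitations~\cite{Lerner13} and discussed for deep
networks in Ref.~\cite{Geiger}. We have no mechanical derivation of this fact.

(iv) \emph{The finite system.} It remains to prove that Eq.~\eqref{eq:rhoJ}
gives the satisfiability threshold of the random model as $n\to\infty$, and
that $U_J$ and $R_J$ give its empirical gaps and forces.

\end{document}
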